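# Consistent and Tractable Markov Network Learning from One Label per Example: A Dichotomy under a Cryptographic Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a Markov network (MN) can be learned up to the Bayes risk in polynomial time if labels are missing at random, possibly so heavily that each example carries a single label. The posterior is assumed to be a pairwise MN on a known graph, with bounded linear unary scores and bounded input-independent pairwise scores. The loss is additive, and the probability that a label is revealed is known and bounded from below.

The answer is governed by the size $\beta$ of the largest block (2-connected component) of the graph. For $K$ labels, we give an improper learner whose time is $2^{\mathrm{poly}(K,\beta)}$ times a fixed polynomial in the other parameters. It covers all chains and trees, even when interacting labels are never seen together. Conversely, suppose that local pseudorandom generators with polynomial stretch are secure against circuits. Then a hereditary graph class is learnable in fixed polynomial time, up to a factor depending on $K$, only if its blocks are bounded. Finally, on every graph and for every data distribution, the same algorithm attains the risk bound certified by the fully supervised MANA loss of Franc, Prusa and Yermakov, in time $2^{\mathrm{poly}(K)}$ times a polynomial.

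## 1 Introduction

A Markov network describes dependent labels by scores attached to a graph. Let $G=(V,E)$ be a graph on $n\ge2$ objects, each with a label from $[K]=\{1,\dots,K\}$, $K\ge 2$. An input $x$ and a labeling $y\in[K]^V$ receive the score

$$f(x,y)=\sum_{v\in V}\langle\theta,\phi_v(x,y_v)\rangle+\sum_{vv'\in E}f_{vv'}(y_v,y_{v'}).\tag{1}$$

The features $\phi_v(x,a)\in\mathbb R^d$ are known and have Euclidean norm at most 1. The vector $\theta$ and the tables $f_{vv'}$ are unknown. For $B\ge1$, let $\mathcal F_B(G)$ be the set of scores with $\|\theta\|_2\le B$ and $|f_{vv'}|\le B$. Each score defines a posterior

$$Q_x(y)\propto\exp f(x,y).\tag{2}$$

Franc, Prusa and Yermakov [3] seek a method for learning MNs that is consistent, is tractable, and tolerates missing labels. Their annotation model requires only that each label be revealed with positive probability. Their algorithm needs more: it divides by the probability that both ends of an edge are revealed together. If the annotator labels one object per example, that probability is zero.

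This case is the basic obstacle to learning under the whole annotation model. Single labels determine the Bayes classifier for an additive loss. However, the pairwise statistics on which the known convex methods rely are unavailable.

A *block* of $G$ is a maximal connected subgraph with no cut vertex of its own. Let $\beta=\beta(G)$ be the largest number of vertices in a block. Forests have $\beta\le2$, and a cycle has $\beta=n$. All results below concern additive losses and known annotation probabilities that are bounded from below.

1. If the posterior has the form (2), one label per example suffices to approach the Bayes risk in time $2^{\mathrm{poly}(K,\beta)}$ times a fixed polynomial (Theorem 1). The input distribution is arbitrary and the interactions may be strong.
2. Assuming local pseudorandom generators, graphs with polynomially large blocks cannot be learned from single labels in fixed polynomial time, even up to a factor depending on $K$ (Theorem 2). This includes cycles, where inference is easy.
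3. Under that assumption and in that sense, a hereditary class is learnable exactly when its blocks are bounded. A minor-closed class needs one label per example, or needs two, or is hard even with all of them (Theorem 3).
4. On any graph and without assuming (2), one label per example suffices to attain the risk bound of the supervised MANA loss, in time $2^{\mathrm{poly}(K)}$ times a polynomial (Theorem 4).

The learner is improper: it outputs a message-passing procedure rather than a score of the form (1).

Section 2 reviews the background, Section 3 states the results, Section 4 applies them to two examples, and Section 5 concludes. The proofs are in the supplementary material at the end.

## 2 State-of-the-art

### 2.1 Supervised learning

The target loss is $\ell(y,y')=\frac1n\sum_v\ell_v(y_v,y'_v)$ with $0\le\ell_v\le1$. Let $R(h)$ be the risk of a classifier $h$, and let $R^*$ be the Bayes risk.

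Let $\mathcal P$ be the set of tuples $p=(p_v)_{v\in V}$ of distributions on $[K]$. Write $e(y)\in\mathcal P$ for the one-hot encoding of $y$, and put $q(x)=\mathbb E[e(y)\mid x]$. Let $u_v(x)\in\mathbb R^K$ have entries $\langle\theta,\phi_v(x,a)\rangle$.

The plug-in labeling $\hat y(p)$ assigns to $v$ a label $b$ minimizing $\langle\ell_v(\cdot,b),p_v\rangle$, with ties broken in a fixed way. Thus $\hat y(q(x))$ is Bayes optimal, and every map $x\mapsto p(x)$ satisfies

$$R(\hat y\circ p)-R^*\le\mathbb E_x\max_v\|p_v(x)-q_v(x)\|_1.\tag{3}$$

**Conditional likelihood.** The negative log-likelihood of (2) is convex [13]. It can be minimized efficiently on graphs of bounded treewidth [20].

**MANA loss.** Adversarial surrogates were applied to structured prediction in [16]. The MANA loss of [3] is a version that can be evaluated on every graph:

$$\begin{aligned}\psi(f,x,y)=\min_{\alpha,\ \mu\in\mathcal P}\Big[&\sum_v\max_a\Big(u_v(x)(a)-\sum_{v':vv'\in E}\alpha_{vv'}(a)+\frac1n\sum_b\mu_v(b)\ell_v(a,b)\Big)\\&+\sum_{vv'\in E}\max_{a,a'}\big(f_{vv'}(a,a')+\alpha_{vv'}(a)+\alpha_{v'v}(a')\big)\Big]-f(x,y).\end{aligned}\tag{4}$$

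We write $R_{\rm mana}(f)$ for its expectation.

### 2.2 Learning from partially annotated examples

**Labels missing at random.** The annotator draws $z\in\{0,1\}^V$, independently of $y$ given $x$, and reveals $y_v$ when $z_v=1$ [1, 3]. We call the process *$\tau$-MAR* if the probabilities $\omega_v(x)=\Pr(z_v=1\mid x)$ are known and are at least $\tau>0$. Revealing one uniformly chosen label is $(1/n)$-MAR.

**Convex losses.** The partial losses of [3, 4] replace $f(x,y)$ by an unbiased, inverse-probability-weighted estimate. They need joint observations of every edge. The Ising model learner of [6] also needs joint observations, which it gets by assuming that entries are erased independently.

**Non-convex losses.** The ramp loss [1] and the likelihood of individual labels [12] are defined for single labels. They are not convex and come with no polynomial-time optimization guarantee.

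**Definition 1.** A graph class $\mathcal G$ is *tractably learnable* from a family of annotation processes if there are an algorithm, a function $C_0$ and a constant $c$ with the following property. Take any $G\in\mathcal G$, loss $\ell$, $\varepsilon\in(0,1)$, input distribution, posterior (2) with $f\in\mathcal F_B(G)$, and $\tau$-MAR process in the family. Given $G,K,\ell,B,\tau,\varepsilon$ and i.i.d. examples, the algorithm returns $h$ with $\mathbb E R(h)\le R^*+\varepsilon$. Its sample size, training time and prediction time are at most

$$C_0(K)\big(ndB/(\tau\varepsilon)\big)^c.$$

Time is measured in bit operations, with input numbers of polynomial length. The exponent $c$ may not depend on $K$.

### 2.3 Calibration

Multicalibration makes the residual of a predictor uncorrelated with a family of tests [10]. For a single output, calibration together with linear tests suffices to compete with generalized linear models [8]. Haghtalab, Jordan and Zhao [9] obtain calibrated predictors by playing two no-regret algorithms against each other, and our training loop follows their scheme. Futami and Ishida [5] study multicalibration of binary predictors from weak labels.

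Two other ideas are close to ours. Ross et al. [18] train a message-passing procedure in place of a graphical model. Welling and Teh [21] eliminate the pairwise marginals from the Bethe free energy.

The new ingredients of our upper bound are Lemmas 1 and 2. The first gives local tests that certify the marginals of an unknown MN. The second places these tests near a small linear space that does not depend on the unknown tables.

## 3 Contributions

Throughout, $C$ denotes quantities that depend only on $K$ and $\beta$ and are at most $2^{(K\beta)^{O(1)}}$.

### 3.1 A certificate that needs only single labels

A *region* is a nonempty set $A\subseteq V$. Let $W:[K]^A\to\mathbb R$ be a table, and let $p\in\mathcal P$ have positive entries. There are unique $\lambda_0\in\mathbb R$ and $\lambda_v\in\mathbb R^K$, $v\in A$, with $\lambda_v(K)=0$, such that

$$\pi(y)=\exp\Big(W(y)+\lambda_0+\sum_{v\in A}\lambda_v(y_v)\Big)\tag{5}$$

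is a distribution on $[K]^A$ with marginals $p_v$. This is the bijection between the natural parameters and the interior mean parameters of a minimal exponential family [20, Section 3]. We call $\lambda_v=\lambda^W_v(p)$ the *scaling potentials*. For $A=\{v\}$ and $W=0$, the potential $\lambda_v^0(p)$ equals $\log p_v$ up to a constant.

**Lemma 1.** *Assume (2). For each block $A$, let $W_A$ be the sum of its edge tables. Let $d_v$ be the number of blocks containing $v$, and put*

$$c_v(x,p)=u_v(x)-\sum_{A\ni v}\lambda_v^{W_A}(p)+(d_v-1)\lambda_v^0(p).$$

*Then, for every $x$ and every positive $p\in\mathcal P$,*

$$\langle c(x,p),q(x)-p\rangle\ge\max_v\|q_v(x)-p_v\|_1^2.$$

Each summand on the left involves one true label. The neighbors of that object enter only through the prediction $p$. It therefore suffices to make the left side small on average for every possible choice of $\theta$ and the tables, and single labels are enough for that.

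### 3.2 Tractable algorithm for bounded blocks

Fix a list of regions, each of size at most $\beta$, and put $S=n+\sum_A|A|$.

For a region $A$, let $D=|A|(K-1)+1$. Identify $(p_v)_{v\in A}$ with the vector $\big(1,(p_v(a))_{v\in A,a<K}\big)\in\mathbb R^D$. Let $e_y\in\{0,1\}^D$ be the vector of a labeling $y\in[K]^A$. These vectors span $\mathbb R^D$.

A *basis* is a set of $D$ labelings whose vectors are linearly independent. The *forms* of $A$ are the coordinate functionals of all its bases. Call $p$ *$M$-regular* if its entries are positive multiples of $1/M$ and no form of any listed region vanishes at $p$.

Tabulating the potentials on a grid would put $K\beta$ into the exponent of the running time. The next lemma avoids this, however large the table $W$ is.

**Lemma 2.** *Let $M\ge3$ and $r\ge1$ be integers. For each region $A$ there are at most $F=C(r\log M)^{K\beta}$ functions $\chi_{A,i}$, from the $M$-regular points to $[0,1]$, with the following property. For every table $W$, $v\in A$ and $a\in[K]$, there are coefficients $w_i$ such that*

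$$|w_i|\le\Lambda_W,\qquad\Big|\lambda_v^W(p)(a)-\sum_iw_i\chi_{A,i}(p)\Big|\le\Lambda_W2^{-r}$$

*for all $M$-regular $p$, where $\Lambda_W=2\|W\|_\infty+\log M+2$. The functions do not depend on $W$, and their nonzero values at $p$ can be listed in time $F^{O(1)}$.*

**Lemma 3.** *Let $\delta\in(0,1)$, let $N_0$ be the total number of forms of all listed regions, and let $M=\lceil2K(N_0+1)/\delta\rceil$. There is a map $p\mapsto p^\sharp$ from $\mathcal P$ to the $M$-regular points with $\|p^\sharp_v-p_v\|_1\le3\delta$ for all $v$. It is computable in time polynomial in $n,K,N_0$ and $\log M$.*

A *test of size $B'\ge1$* is a map

$$c_v(x,p)(a)=\langle\theta,\phi_v(x,a)\rangle+\gamma_0\,\ell_v(a,\hat y_v(p))+\sum_{A\ni v}\gamma_A\lambda_v^{W_A}(p)(a),\tag{6}$$

where $\|\theta\|_2$, $|\gamma_0|$, $|\gamma_A|$ and $\|W_A\|_\infty$ are all at most $B'$.

Define a matrix $\Psi(x,p)$ with rows indexed by $(v,a)$. Row $(v,a)$ contains $\phi_v(x,a)$ in the first $d$ columns and $\ell_v(a,\hat y_v(p^\sharp))$ in the next. For each $A\ni v$ and each $i$, it contains $\chi_{A,i}(p^\sharp)$ in a column of its own. All other entries are zero. By Lemma 2, every test evaluated at $p^\sharp$ is close to $\Psi(x,p)w$ for some fixed $w$.

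**Algorithm.** Start with $w_1=0$ and with $p_1(x)$ uniform for all $x$. For $t=1,\dots,m$, take an example $(x^t,y^t,z^t)$ and form the observable residual

$$\Delta_v^t=\frac{z_v^t}{\omega_v(x^t)}\big(e_v(y^t)-p_{t,v}(x^t)\big).$$

Then set

$$\begin{aligned}p_{t+1}(x)&=\mathrm{Proj}_{\mathcal P}\big(p_t(x)+\alpha\,\Psi(x,p_t(x))\,w_t\big)\quad\text{for all }x,\\w_{t+1}&=\mathrm{Proj}_{\|w\|_2\le\Omega}\big(w_t+\alpha'\,\Psi(x^t,p_t(x^t))^\top\Delta^t\big).\end{aligned}\tag{7}$$

Finally, draw $t$ uniformly from $[m]$, and return $\hat p(x)=p_t(x)^\sharp$ and $h=\hat y\circ\hat p$. The parameters are specified in Section A.4.

The function $p_t$ is stored as the list $w_1,\dots,w_{t-1}$. It is evaluated by running the first line of (7), in which objects exchange information only within regions.

**Proposition 1.** *Let $B'\ge1$ and $\varepsilon\in(0,1)$. The parameters can be chosen so that, for every data distribution, every $\tau$-MAR process and every fixed test $c$ of size $B'$,*

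$$\mathbb E\,\langle c(x,\hat p(x)),\,q(x)-\hat p(x)\rangle\le\varepsilon.$$

*The sample size, training time and prediction time are at most $C\,(SdB'/(\tau\varepsilon))^{O(1)}$, with an absolute exponent.*

**Theorem 1.** *Let the posterior be (2) with $f\in\mathcal F_B(G)$, and let the annotation be $\tau$-MAR. With the blocks and the singletons as regions, the algorithm achieves*

$$\mathbb E\max_v\|\hat p_v(x)-q_v(x)\|_1\le\varepsilon\qquad\text{and}\qquad\mathbb E R(h)\le R^*+\varepsilon.$$

*Its sample size, training time and prediction time are at most*

$$2^{(K\beta(G))^{O(1)}}\big(ndB/(\tau\varepsilon)\big)^{O(1)}.$$

### 3.3 Hardness of large blocks and the dichotomy

For $\sigma\in\{0,1\}^N$ and a tuple $x=(i_1,\dots,i_k)$ of distinct indices, write $\sigma_x=(\sigma_{i_1},\dots,\sigma_{i_k})$. We use the assumption of Daniely and Vardi [2] on Goldreich's generator [7]. We state it for circuits rather than uniform algorithms, because the graphs in a class need not be efficiently constructible.

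**Assumption A.** *For every integer $s>1$ there are $k$ and $\mathsf P:\{0,1\}^k\to\{0,1\}$ with the following property. Draw $\sigma$ and tuples $x^1,\dots,x^{N^s}$ uniformly and independently. For every polynomial-size circuit family and all large $N$, the advantage in distinguishing $(x^i,\mathsf P(\sigma_{x^i}))_i$ from the same tuples with independent uniform bits is at most $1/3$.*

**Theorem 2.** *Suppose that Assumption A holds and that, for some $\nu>0$, the class $\mathcal G$ contains arbitrarily large graphs with $\beta(G)\ge n^\nu$. Then $\mathcal G$ is not tractably learnable from one uniformly chosen label per example. This holds even for the Hamming loss, $d=1$ and known unary scores.*

The hard instances use inverse-polynomial $\varepsilon$ and a constant $K$ that depends on the exponent being ruled out. The construction masks intermediate values, as in private circuits [11].

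A class is *hereditary* if it is closed under taking induced subgraphs.

**Theorem 3.** *Suppose that Assumption A holds.*

*(a) A hereditary class is tractably learnable from all $\tau$-MAR processes if and only if its blocks have bounded size.*

*(b) For a minor-closed class, tractable learnability is as follows, where the revealed objects are chosen uniformly.*

| Class | One label | Two labels | All labels |
|---|---|---|---|
| Bounded blocks | yes | yes | yes |
| Unbounded blocks, bounded treewidth | no | yes | yes |
| Unbounded treewidth | no | no | no |

The positive statements are unconditional. The last two columns follow from standard arguments and are included to complete the classification.

### 3.4 Arbitrary graphs and distributions

**Theorem 4.** *Let the graph and the distribution of $(x,y)$ be arbitrary, and let the annotation be $\tau$-MAR. With the edges as regions, the algorithm achieves*

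$$\mathbb E R(h)\le\inf_{f\in\mathcal F_B(G)}R_{\rm mana}(f)+\varepsilon.$$

*Its sample size, training time and prediction time are at most $2^{K^{O(1)}}(ndB/(\tau\varepsilon))^{O(1)}$.*

In particular, the algorithm is consistent whenever the infimum equals $R^*$. No pair of labels has to be observed together.

**Remark 1.** Theorem 3 of [3] asserts that (4) equals the adversarial loss on every graph. We do not use this identity, and it fails on a triangle. Take $K=2$, the Hamming loss, zero unary scores, and edge score 2 for unequal labels and 0 for equal ones. The bracket in (4) is at least 6, as is seen by averaging each edge over its two unequal pairs. The corresponding term of the adversarial loss is at most $\max_yf(x,y)+1=5$.

## 4 Examples

We report no experiments. This section states what the theorems give for the two benchmarks of [3].

**Hidden Markov chain.** With positive initial, transition and emission probabilities, the posterior has the form (2) on a path. Theorem 1 gives convergence to the Bayes risk from one annotated position per sequence. This remains true for position-dependent tables and for any other distribution of the inputs. If the ends of the path are joined by an edge, Theorem 2 applies to the resulting class of MNs.

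**Sudoku.** The graph is 2-connected, so the relevant result is Theorem 4. Suppose some $f\in\mathcal F_B(G)$ has zero MANA risk on the distribution of puzzles. Then one solved cell per puzzle suffices to reach Hamming risk $\varepsilon$, at a cost that is exponential only in a polynomial of the number of symbols.

## 5 Conclusions

Under Assumption A, block size determines which hereditary classes of MNs can be learned consistently and tractably under every $\tau$-MAR process. Tractable inference is not enough, since paths are learnable from single labels and cycles are not.

The factor $2^{\mathrm{poly}(K,\beta)}$ is too large for practical use as it stands. We do not know whether trees can be learned from single labels in time polynomial in $K$. The upper bounds also rely on known annotation probabilities and on pairwise scores that do not depend on the input.

## A Supplementary material

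### A.1 Proof of Lemma 1

Let $\pi_A$ be the distribution (5) for $W_A$ and $p$. The blocks can be ordered so that each meets the union of the earlier ones in at most one vertex. Sample them in this order, drawing $y_A$ from $\pi_A$ conditioned on the shared label if there is one. The resulting distribution has marginals $p$ and equals

$$\tilde Q(y)=\prod_A\pi_A(y_A)\prod_vp_v(y_v)^{1-d_v}.$$

Each edge lies in exactly one block, so the tables cancel in the log-ratio:

$$\log Q_x(y)-\log\tilde Q(y)=\sum_vc_v(x,p)(y_v)+\text{const}.$$

Subtract the expectation under $\tilde Q$ from the expectation under $Q_x$. Pinsker's inequality gives

$$\langle c(x,p),q(x)-p\rangle=\mathrm{KL}(Q_x\|\tilde Q)+\mathrm{KL}(\tilde Q\|Q_x)\ge\|Q_x-\tilde Q\|_1^2.$$

Passing to a marginal cannot increase the $\ell_1$ distance. ∎

### A.2 Proof of Lemma 2

Put $L=|A|$. Norms in this proof are sup norms and the induced operator norms.

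**Preliminary bounds.** There are at most $K^{LD}$ bases. By Cramer's rule, each form $g$ is an integer functional divided by a nonzero integer of absolute value at most $D!$. Moreover, $|g(e_y)|\le D!$. Hence every $M$-regular $p$ satisfies

$$1/(D!\,M)\le|g(p)|\le D!.\tag{8}$$

Changing $y_v$ from $K$ to $a$ multiplies (5) by $e^{\lambda_v(a)}$, up to a factor between $e^{-2\|W\|}$ and $e^{2\|W\|}$. Sum over the other labels and use $1/M\le p_v\le1$ to obtain

$$|\lambda_v^W(p)(a)|\le2\|W\|+\log M.\tag{9}$$

**The functions.** We will choose $\eta\in(0,1)$, depending only on $K$ and $L$, so that $1/\eta$ is an integer and is at most $C$. For each form $g$, write

$$g(p)=\bar g\,(1+\eta t_g),\qquad\bar g\in\{\pm(1+\eta)^i:i\in\mathbb Z\},\quad t_g\in[0,1).$$

The *cell* of $p$ is the tuple of all the values $\bar g$. By (8), it is determined by the position of $p$ relative to $H\le C\log M$ hyperplanes in $\mathbb R^D$. Thus at most $(2H+1)^D$ cells occur.

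Take a cell, a basis with forms $g_1,\dots,g_D$, and a monomial of degree at most $r$ in $t_{g_1},\dots,t_{g_D}$. The associated function equals that monomial on the cell and is zero elsewhere. These functions satisfy the claimed bounds on number and evaluation time. The cells need not be enumerated, since only the cell of $p$ contributes at $p$.

**A well-conditioned basis.** This step is in the spirit of the weight-independent bounds of Stewart [19]. Fix $W$, a cell, and an $M$-regular point $p^\circ$ in it. Write its distribution (5) as $\pi(y)=\exp(W(y)+\langle\lambda^\circ,e_y\rangle)$.

Choose a basis $y_1,\dots,y_D$ that maximizes $\sum_j\pi(y_j)$. Let $g_j$ be its forms, and put $T_{jy}=g_j(e_y)$. If $T_{jy}\ne0$, then replacing $y_j$ by $y$ gives a basis. Therefore

$$T_{jy}\ne0\ \Longrightarrow\ \pi(y)\le\pi(y_j).\tag{10}$$

For $\xi\in\mathbb C^D$, define $\lambda(\xi)$ by $\langle\lambda(\xi)-\lambda^\circ,e_{y_j}\rangle=\xi_j$, with the pairing extended bilinearly. Then $\langle\lambda(\xi)-\lambda^\circ,e_y\rangle=(T^\top\xi)_y$ for every $y$.

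Apply the forms $g_j$ to the marginal constraints. For real $\xi$, the vector $\lambda(\xi)$ gives the scaling potentials of $p$ exactly when $\Phi(\xi)=\zeta$, where

$$\Phi_j(\xi)=\sum_y\frac{\pi(y)}{\pi(y_j)}T_{jy}\big(e^{(T^\top\xi)_y}-1\big),\qquad\zeta_j=\frac{g_j(p)-g_j(p^\circ)}{\pi(y_j)}.$$

By (10), every coefficient $\pi(y)T_{jy}/\pi(y_j)$ has absolute value at most $D!$. The Jacobian at zero is

$$J=\mathrm{diag}(\pi(y_j))^{-1}\,T\,\mathrm{diag}(\pi)\,T^\top.$$

The columns $y_1,\dots,y_D$ of $T$ form the identity matrix. Hence $T\,\mathrm{diag}(\pi)\,T^\top\succeq\mathrm{diag}(\pi(y_j))$, and so $\det J\ge1$. The entries of $J$ are at most $C$ in absolute value, so Cramer's rule gives $\|J^{-1}\|\le C_1$. The bound on the coefficients also gives

$$\|\Phi'(\xi)-J\|\le C_2\|\xi\|\qquad\text{for }\|\xi\|\le1/(D\cdot D!).$$

Here $1\le C_1,C_2\le C$, and neither constant depends on $W$ or $p^\circ$.

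**A holomorphic inverse.** Put

$$\rho=\min\{1/(D\cdot D!),\,1/(2C_1C_2)\},\qquad\rho'=\rho/(2C_1).$$

For complex $\zeta$ with $\|\zeta\|<\rho'$, the map $\xi\mapsto\xi-J^{-1}(\Phi(\xi)-\zeta)$ is a $\frac12$-contraction of the ball $\|\xi\|\le\rho$ into itself. Its iterates from zero are holomorphic in $\zeta$, are real for real $\zeta$, and converge uniformly. Their limit $\xi(\zeta)$ is therefore holomorphic, is real for real $\zeta$, and solves $\Phi(\xi)=\zeta$.

By (10),

$$|\bar g_j|\le|g_j(p^\circ)|=\Big|\sum_y\pi(y)T_{jy}\Big|\le K^LD!\,\pi(y_j).$$

Write $t_j=t_{g_j}$, and let $t_j^\circ$ be its value at $p^\circ$. Within the cell, $\zeta_j=\eta\bar g_j(t_j-t_j^\circ)/\pi(y_j)$. Use this formula to define $\zeta(t)$ for complex $t$, and set

$$1/\eta=\lceil K^LD!\,(2D+2)/\rho'\rceil.$$

Then $\|\zeta(t)\|<\rho'$ whenever $\|t\|\le2D$. Thus the $(v,a)$ coordinate of $\lambda(\xi(\zeta(t)))$ is holomorphic near this polydisc. By uniqueness in (5), it equals $\lambda^W_v(p)(a)$ on the cell. (For $a=K$ the potential is zero and there is nothing to prove.)

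The unit vector of this coordinate is a difference $e_y-e_{y'}$, and $\|T^\top\xi\|\le1$. The coordinate therefore differs from its value at $p^\circ$ by at most 2. By (9), it is bounded by $\Lambda_W$ on the polydisc.

**Truncation.** By Cauchy's estimates, each Taylor coefficient of degree $i$ at $t=0$ has absolute value at most $\Lambda_W(2D)^{-i}$. The coefficients are real, and there are at most $D^i$ monomials of degree $i$. On $[0,1]^D$, the terms of degree above $r$ contribute at most $\Lambda_W\sum_{i>r}2^{-i}=\Lambda_W2^{-r}$.

In each cell, use these Taylor coefficients for the chosen basis and zero for all other bases. ∎

### A.3 Proof of Lemma 3

Put $\tilde p_v(a)=(1-\delta)p_v(a)+\delta/K$. Process the coordinates $(v,a)$ with $a<K$ in a fixed order. The candidates for $p_v^\sharp(a)$ are the $N_0+1$ largest multiples of $1/M$ not exceeding $\tilde p_v(a)$. They lie within $\delta/(2K)$ of $\tilde p_v(a)$, so they are positive.

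A form whose last nonzero coefficient is at $(v,a)$ vanishes for at most one candidate. Choose the largest candidate for which no such form vanishes. A form that involves only the constant coordinate never vanishes.

Finally, set $p_v^\sharp(K)=1-\sum_{a<K}p_v^\sharp(a)\ge\delta/K$. Then $p^\sharp$ is $M$-regular. Also $\|p_v^\sharp-\tilde p_v\|_1\le\delta$ and $\|\tilde p_v-p_v\|_1\le2\delta$. ∎

### A.4 Proof of Proposition 1

**Parameters.** Given $\delta$, take $M$ from Lemma 3, and put $r=\lceil\log_2(1/\delta)\rceil$ and $\Lambda=2B'+\log M+2$. Choose $\delta$ so that $5SB'\Lambda\delta\le\varepsilon/2$. Since $N_0\le CS$, this is possible with $1/\delta\le C(SB'/\varepsilon)^{O(1)}$. Put

$$\Gamma=\sqrt{2SKF},\qquad\Omega=\Gamma B'\Lambda,\qquad m=\Big\lceil\frac{36\,\Gamma^2\Omega^2n}{\tau\varepsilon^2}\Big\rceil,$$

$$\alpha=\frac{\sqrt{n/m}}{\Gamma\Omega},\qquad\alpha'=\frac{\Omega}{\Gamma}\sqrt{\frac{\tau}{2nm}}.$$

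The Frobenius norm of $\Psi(x,p)$ is at most $\Gamma$.

**Linearizing the test.** Fix a test $c$. Let $w^*$ consist of $\theta$, $\gamma_0$, and the coefficients of Lemma 2 multiplied by the respective $\gamma_A$. Then $\|w^*\|_2\le\Omega$.

Write $c=c(x,p^\sharp)$ and $\tilde c=\Psi(x,p)w^*$. Lemma 2 and (9) give

$$\sum_v\|c_v-\tilde c_v\|_\infty\le SB'\Lambda\delta,\qquad\sum_v\|c_v\|_\infty\le SB'\Lambda.$$

Therefore, for all $p,q\in\mathcal P$,

$$\langle c,q-p^\sharp\rangle-\langle\tilde c,q-p\rangle=\langle c-\tilde c,q-p\rangle+\langle c,p-p^\sharp\rangle\le5SB'\Lambda\delta\le\varepsilon/2.\tag{11}$$

**Two regret bounds.** Projected gradient ascent $a_{t+1}=\mathrm{Proj}(a_t+\alpha b_t)$ on a closed convex set satisfies, for every $a$ in the set [23],

$$\sum_t\langle b_t,a-a_t\rangle\le\frac{\|a-a_1\|_2^2}{2\alpha}+\frac\alpha2\sum_t\|b_t\|_2^2.\tag{12}$$

Define

$$U_t(w)=\mathbb E_x\langle\Psi(x,p_t(x))w,\ q(x)-p_t(x)\rangle.$$

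Apply (12) to the first line of (7), separately for each $x$, with $a=q(x)$. We have $\|q(x)-p_1(x)\|_2^2\le n$ and $\|\Psi w_t\|_2\le\Gamma\Omega$. Averaging over $x$ gives

$$\sum_tU_t(w_t)\le\Gamma\Omega\sqrt{nm}.$$

Both $w_t$ and the function $p_t$ depend only on the examples before $t$. Given these examples and $x^t$, the MAR condition implies that $\Delta^t$ has mean $q(x^t)-p_t(x^t)$ and that $\mathbb E\|\Delta^t\|_2^2\le2n/\tau$. Applying (12) to the second line of (7), with $a=w^*$, gives

$$\mathbb E\sum_t\big(U_t(w^*)-U_t(w_t)\big)\le\Gamma\Omega\sqrt{2nm/\tau}.$$

Adding the two bounds yields

$$\frac1m\sum_t\mathbb E\,U_t(w^*)\le(1+\sqrt2)\,\Gamma\Omega\sqrt{\frac n{\tau m}}\le0.41\,\varepsilon.$$

Together with (11), this proves the stated inequality.

**Cost.** Both $r$ and $\log M$ are $O(\log(CSB'/\varepsilon))$. The inequality $(\log X)^j\le j!\,X$ for $X\ge1$ then gives $F\le C\,SB'/\varepsilon$. Hence $m$ satisfies the claimed bound. Training takes $O(m^2)$ evaluations of the updates in (7), and prediction takes at most $m$. The vectors $w_t$ are stored sparsely.

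The proof never uses continuity of $\Psi$. Deterministically rounding each iterate to a feasible point within distance $\epsilon'$ adds to (12) only $\epsilon'$ times a polynomial in the parameters. Polynomially many bits therefore suffice. The remaining slack of $0.09\varepsilon$ absorbs this error and the rounding of the step sizes. ∎

### A.5 Proofs of Theorems 1 and 4

**Theorem 1.** With the blocks and singletons as regions, $S=O(n)$. The certificate of Lemma 1 is a test of size $n^2B$. Proposition 1 with accuracy $\varepsilon^2$ gives

$$\mathbb E\max_v\|\hat p_v(x)-q_v(x)\|_1^2\le\varepsilon^2.$$

Jensen's inequality and (3) finish the proof. ∎

**Theorem 4.** The regions now have size two, so Proposition 1 applies with 2 in place of $\beta$. Fix $f\in\mathcal F_B(G)$, and put $\kappa=\lceil2n^2\log K/\varepsilon\rceil$. For a positive $p\in\mathcal P$ and an edge $A$, let $\pi_A$ be the distribution (5) with $W_A=\kappa f_A$.

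In (4), bound each maximum from below by the average under $p_v$ or $\pi_A$. The variables $\alpha$ cancel, and minimizing over $\mu$ gives

$$\psi(f,x,y)\ge\sum_v\Big\langle u_v(x)+\tfrac1n\ell_v(\cdot,\hat y_v(p)),\,p_v\Big\rangle+\sum_A\langle f_A,\pi_A\rangle-f(x,y).$$

We have $\log\pi_A(y_A)\le0$, and the entropy of $\pi_A$ is at most $2\log K$. Taking logarithms in (5) therefore shows that

$$f_A(y_A)-\langle f_A,\pi_A\rangle\le\frac{2\log K}{\kappa}-\frac1\kappa\sum_{v\in A}\langle\lambda_v^{W_A}(p),e_v(y)-p_v\rangle.$$

Let $c$ be the test (6) with $\gamma_0=1/n$ and $\gamma_A=-1/\kappa$. It has size $\kappa B$. The two inequalities combine to give

$$\ell(y,\hat y(p))\le\psi(f,x,y)+\langle c(x,p),e(y)-p\rangle+\varepsilon/2.$$

Substitute $p=\hat p(x)$, take expectations, and apply Proposition 1 with accuracy $\varepsilon/2$. The algorithm does not depend on $f$, so we may take the infimum over $f$. ∎

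### A.6 Proof of Theorem 2

We first show that a large block has a long cycle or a large cut with connected sides. A related bound appears in [22].

**Lemma 4.** *Let $N\ge1$. A 2-connected graph with at least $(N+2)^2$ vertices has one of the following:*

*(i) a cycle $v_0,v_1,\dots,v_L$ with $L>N$;*

*(ii) a partition into connected sets $U,U'$, with edges $v_jv_j'$ for $0\le j\le N$, where the $v_j\in U$ are distinct and $v_j'\in U'$.*

*Proof.* By [14], the vertices can be ordered so that the first and last are adjacent and every other vertex has an earlier and a later neighbor. Orient the edges forward, and order the vertices by reachability. The first vertex is the least element and the last is the greatest. This partial order has a chain or an antichain of size $N+2$.

A chain lies on a directed path from the first vertex to the last. The edge between these two vertices closes the cycle in (i).

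Given an antichain $I$, let $U$ consist of $I$ and all vertices below an element of $I$. Let $U'$ be its complement. The set $U$ is closed downward, so it is connected through the first vertex. The set $U'$ is closed upward, so it is connected through the last. Every vertex of $I$ has an out-neighbor, which lies in $U'$ because $I$ is an antichain. ∎

Suppose now that a learner with exponent $c$ exists. Fix an integer $s>12c/\nu+1$, and take $k$ and $\mathsf P$ from Assumption A. Choose a large $G\in\mathcal G$ with $\beta(G)\ge n^\nu$. Put $N=\lfloor\sqrt{\beta(G)}\rfloor-2$, so that $n\le N^{3/\nu}$. Apply Lemma 4 to a largest block.

**Labels and inputs.** Let $Z=\{0,1\}^k$, with addition modulo 2. A label is a pair $y_v=(a_v,b_v)\in Z^2$, so $K=4^k$. Regard $\mathsf P$ as $Z$-valued by padding with zeros.

The input $x=(i_1,\dots,i_k)$ is a uniform tuple of distinct indices from $[N]$. Let $\iota_j(x)\in Z$ be the indicator vector of the positions $l$ with $i_l=j$. Then $\sigma_x=\sum_j\sigma_j\iota_j(x)$.

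**Constraints.** The unary constraints are $b_{v_j}=\iota_j(x)$ for $1\le j\le N$, and $b_v=0$ for every other vertex except $v_0$. They do not depend on $\sigma$.

In case (i), put $\sigma_j=0$ for $j>N$ and impose

$$a_{v_j}=a_{v_{j-1}}+\sigma_jb_{v_j}\quad(1\le j\le L),\qquad b_{v_0}=\mathsf P(a_{v_0}+a_{v_L}).$$

In case (ii), impose the following.

- On each edge $vv'$ inside $U$ or inside $U'$, require $a_v=a_{v'}$.
- On $v_jv_j'$ with $j\ge1$, require $(a_{v_j}+a_{v_j'})_l=\sigma_j$ for every $l$ with $(b_{v_j})_l=1$.
- On $v_0v_0'$, require $b_{v_0}=\mathsf P(a_{v_0}+a_{v_0'})$.

All other edges are unconstrained. No edge constraint depends on $x$.

In both cases solutions exist, and in every solution the argument of $\mathsf P$ equals $\sigma_x$. Adding the same element of $Z$ to all the $a_v$ preserves the set of solutions. In a uniformly random solution, each $a_v$ is therefore uniform and $b_{v_0}=\mathsf P(\sigma_x)$. Every other $b_v$ is a known function of $x$.

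Let $f$ be $-B$ times the number of vertices and edges whose constraint is violated, with $B=(2k+1)n$. Then $f\in\mathcal F_B(G)$ with $d=1$. Its posterior is within total variation distance $K^ne^{-B}\le2^{-n}$ of the uniform distribution on solutions.

**Reduction.** A pair $(x,\mathsf P(\sigma_x))$ lets us simulate a single-label example, with error at most $2^{-n}$. Choose $v$ and $a_v$ uniformly, and fill in $b_v$.

Run the learner with $\tau=1/n$ and $\varepsilon=2^{-k-1}/(10n)$. Its cost is $O_k(n^{4c})$, which is less than $N^s-1$ for large $N$.

Predicting a wrong value of $b_{v_0}$ incurs a conditional excess Hamming risk of at least

$$(2^{-k}-2^{1-n})/n\ge2^{-k-1}/n.$$

The excess risks at the other vertices are nonnegative. Hence the learned classifier predicts $\mathsf P(\sigma_x)$ on a fresh $x$ with probability at least $0.9$.

The distinguisher trains on the first $N^s-1$ pairs and accepts if it correctly predicts the bit of the last pair. It rejects if a time bound is exceeded. It accepts pseudorandom bits with probability at least $0.9-N^s2^{-n}$, and uniform bits with probability at most $1/2$. With $G$ hard-wired, it is a circuit of size polynomial in $N$. This happens for arbitrarily large $N$, contradicting Assumption A. ∎

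### A.7 Proof of Theorem 3

**Part (a) and the first column of (b).** Theorem 1 handles bounded blocks. Blocks are induced subgraphs, so a hereditary class with unbounded blocks contains arbitrarily large graphs with $\beta(G)=n$. Theorem 2 then applies. Minor-closed classes are hereditary.

**Bounded treewidth.** Suppose that a uniformly random pair of labels is revealed. The loss

$$\log\sum_{y'}e^{f(x,y')}-f(x,y)$$

is convex in $\theta$ and the tables. The gradient of its first term is computed by the junction tree algorithm in time $C_0(K)\,\mathrm{poly}(n,d,B)$ [20]. Inverse probability weighting, as in [4], estimates the gradient of the second term without bias and with polynomially bounded second moment.

The parameter set has polynomial diameter. By (12), a random iterate of projected stochastic gradient descent satisfies $\mathbb E\,\mathrm{KL}(Q_x\|\hat Q_x)\le\varepsilon^2/2$ after polynomially many steps, where $\hat Q_x$ is its posterior. Pinsker's inequality and (3) give excess risk at most $\varepsilon$. A fully annotated example can simulate one with two labels.

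**Unbounded treewidth.** A minor-closed class of unbounded treewidth contains every planar graph [17]. Use Assumption A with $s=2$, and let $\mathrm{Gen}:\{0,1\}^N\to\{0,1\}^{N^2}$ be the generator defined by the given tuples. Following Naor [15], consider the map

$$(\sigma,o,b)\mapsto x=\big(o,\ \mathrm{Gen}(\sigma)+b\,o\big),\qquad o\in\{0,1\}^{N^2},\quad b\in\{0,1\},$$

with uniform inputs. The value $x$ determines $b$ unless $o$ is a sum of two outputs of $\mathrm{Gen}$. This exception has probability at most $2^{2N-N^2}$.

Draw a polynomial-size circuit of fan-in two for this map in the plane. Replace each crossing by a vertex that passes on its two incoming bits. Label each gate and crossing by its incoming bits, and each input vertex by its own bit, padding with zero where needed.

Edge constraints require agreement along the wires. Unary constraints enforce the padding and fix the circuit's output to $x$. This gives a planar graph with $K=4$ whose solutions correspond bijectively to the preimages of $x$. With penalty $B=3n$, its posterior is within $2^{-n}$ of the conditional distribution of the circuit evaluation given $x$.

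A distinguisher can thus generate fully annotated examples by evaluating the circuit on random inputs. A tractable learner run with $\varepsilon=1/(20n)$ predicts $b$ from $x$ with probability at least $0.95-o(1)$.

Given a challenge string $o'$, the distinguisher draws $o$ and $b$. It accepts if the classifier recovers $b$ from $(o,o'+b\,o)$ within its time bound. For a pseudorandom $o'$, it accepts with probability at least $0.95-o(1)$. For a uniform $o'$, the classifier's input is independent of $b$, so it accepts with probability at most $1/2$. This contradicts Assumption A. Hardness with all labels implies hardness with fewer. ∎
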